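\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ve}{\varepsilon}

\title{On the Higher-Order Stability of\\ Bootstrap Confidence Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

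\begin{abstract}
Iterated bootstrap confidence regions based on a smooth discrepancy between probability measures on a compact metric space are shown to be stable to every order, provided that enough derivatives of the discrepancy have infinite rank at the model. With $q$ levels of exact resampling the coverage error is $O(n^{-q})$, uniformly over a weak neighborhood that depends on $q$. Rounded and lattice data are included, and no Cram\'er condition is used. The rank condition is verified for support vector machines with a fixed regularization parameter, for the logistic classification loss and for a class of analytic Lipschitz regression losses. The kernel need only be continuous and have an infinite-dimensional feature span over the inputs at which the response is noisy.
\end{abstract}

\section{Introduction}

Christmann, Salibi\'an-Barrera and Van Aelst \cite{CSV}, extending \cite{CR}, proved that the bootstrap of a continuous operator, and in particular of a support vector machine (SVM), is qualitatively robust in the sense of Hampel \cite{Ham}. Dependent data are treated in \cite{Stro}. These theorems concern the unnormalized bootstrap law, which tends to a point mass. They leave open whether the \emph{accuracy of bootstrap confidence statements} survives gross errors and rounding. For SVMs with smooth losses, asymptotic normality \cite{Hab} and bootstrap consistency \cite{CH} are known at a fixed distribution. First-order asymptotics that are uniform over contamination neighborhoods were obtained for location estimators in \cite{SZ}.

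Beyond first order one expects a negative answer. Iterating the bootstrap reduces the order of the coverage error \cite{Ber,Loh,HM}, but the classical proofs need Cram\'er's condition \cite{Hall}, and rounding the data to any grid, however fine, destroys that condition. For a sample mean the Edgeworth expansion then fails at order $n^{-1/2}$. For the norm of a Hilbert-valued mean it can fail at order $n^{-1}$, the rate of approximation established in \cite{BG}. Weak Cram\'er conditions \cite{AP} admit many discrete laws, but no lattice laws.

We show that for SVMs the answer is positive at every order. Fix the regularization parameter, a continuous kernel on a compact input space, and a loss as in Assumption \ref{a:svm}. Let $P$ be a distribution for which the kernel is infinite-dimensional on the inputs with noisy response. Then the confidence ball obtained from $q$ levels of Efron's bootstrap has coverage error $O(n^{-q})$. The bound is uniform over all distributions that arise from $P$ by a fixed fraction $\ve<1$ of arbitrary gross errors, followed by sufficiently fine rounding. The grid depends on $q$ but not on $n$, and neither the data nor the region is smoothed or randomized.

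The closest earlier work is that of G\"otze \cite{G79,G84}. He introduced the symmetrization used in Lemma \ref{l:fourier}. In \cite{G84} he showed that Cram\'er's condition can be replaced by the assumption that a higher derivative of the functional, evaluated at the Gaussian limit, has a sufficiently smooth density, with applications that include discrete families and bootstrap regions. The idea that nonlinearity can smooth a discrete statistic is therefore his. We add three things. First, an algebraic rank condition at one distribution yields expansions of every order on whole weak neighborhoods. Second, this uniformity forces the coefficients to be smooth functions of the distribution, which lets us iterate the bootstrap arbitrarily often. Third, SVMs satisfy the rank condition in all the required degrees.

The general theorems are stated in Section \ref{s:gen} and applied to SVMs in Section \ref{s:svm}. Section \ref{s:proofs} contains the proofs.

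\section{On Higher-Order Stability of Bootstrap Regions}\label{s:gen}

Let $\cZ$ be a compact metric space. The set $\M$ of its Borel probability measures is compact in the bounded Lipschitz metric $\dBL$. For $Q\in\M$, let $Z_1,Z_2,\dots$ be i.i.d.\ with law $Q$ and put $Q_n=n^{-1}\sum_{i\le n}\delta_{Z_i}$.

The influence function of $G:\M\to\R$ is
\[
\partial_zG(Q)=\lim_{u\downarrow0}u^{-1}\bigl(G(Q+u(\delta_z-Q))-G(Q)\bigr).
\]
Let $G$ depend on one or two measures and possibly on a parameter $\theta$ in a compact box $\Theta\subset\R^d$. We write $G\in C^\ell$ if the following two conditions hold. All iterated derivatives of order at most $\ell$, formed with operators $\partial_z$ and partial derivatives in $\theta$, exist and are jointly continuous in all variables, including the $z$'s. Each such derivative $\tilde G$ of order less than $\ell$ satisfies, in each measure argument,
\[
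\tilde G(Q')-\tilde G(Q)=\int_0^1\!\!\int\partial_z\tilde G\bigl(Q+u(Q'-Q)\bigr)\,d(Q'-Q)(z)\,du .
\]
The largest supremum norm of the derivatives of orders $0,\dots,\ell$ is denoted by $\|G\|_\ell$. This norm is complete, and the usual product, chain and inverse function rules apply. For signed measures $h_1,\dots,h_m$ of total mass zero,
\[
G^{(m)}(Q)[h_1,\dots,h_m]=\int\partial_{z_m}\cdots\partial_{z_1}G(Q)\,dh_1(z_1)\cdots dh_m(z_m)
\]
is the symmetric $m$-linear form that appears in Taylor's formula.

\begin{assumption}\label{a:gen}
The discrepancy $D:\M\times\M\to[0,\infty)$ belongs to $C^\ell$ for every $\ell$, and $D(Q,Q)=0$ for all $Q$. We put $T_n(Q)=nD(Q_n,Q)$ and write $D^{(m)}(Q)$ for the $m$th derivative of $D(\cdot,Q)$ at $Q$.
\end{assumption}

The main example is $D(Q',Q)=\|S(Q')-S(Q)\|^2$ for a smooth operator $S$ with values in a Hilbert space.

We use the iterated bootstrap in its calibration form \cite{Loh,HM}. For $\beta\in[0,1]$ and $q\in\N$, suppressing the dependence on $n$, define
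\begin{align*}
c_1(\beta,Q)&=\inf\{x\ge0:\Pr(T_n(Q)\le x)\ge\beta\},\\
\pi_q(\beta,Q)&=\Pr\bigl(T_n(Q)\le c_q(\beta,Q_n)\bigr),\\
c_{q+1}(\beta,Q)&=c_q\bigl(\inf\{\gamma\in[0,1]:\pi_q(\gamma,Q)\ge\beta\},\,Q\bigr),
\end{align*}
with $\inf\emptyset=1$ in the last line. By induction these functions are Borel measurable and nondecreasing in $\beta$. The number $c_q(\beta,Q_n)$ is determined by the data through $q$ nested levels of resampling with replacement. Thus $q=1$ is Efron's bootstrap and $q=2$ is the double bootstrap. In the main example, $\pi_q(\beta,Q)$ is the probability that the ball with center $S(Q_n)$ and squared radius $c_q(\beta,Q_n)/n$ contains $S(Q)$.

\begin{definition}\label{d:rank}
The discrepancy $D$ has \emph{infinite rank in degree $m$} at $P$ if, for all $r\in\N$ and $\ve>0$, there are finitely supported signed measures $h_{l,b}$ on $\supp P$ of mass zero, $l\le m$, $b\le r$, such that
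\[
\bigl|D^{(m)}(P)[h_{1,b_1},\dots,h_{m,b_m}]-\mathbf 1\{b_1=\dots=b_m\}\bigr|<\ve
\qquad\text{for all } b_1,\dots,b_m\le r.
\]
It is \emph{fully nonlinear} at $P$ if this holds for an infinite sequence of degrees $2=m_1<m_2<\cdots$ with $m_{i+1}<2m_i$.
\end{definition}

In the language of tensor degeneration \cite{Stra}, the first condition says that the border subrank is unbounded. For $m=2$ in the main example, it says that the influence function of $S$ has a covariance operator of infinite rank.

\begin{theorem}\label{t:edge}
Let Assumption \ref{a:gen} hold and let $D$ be fully nonlinear at $P$. For all $K,\ell\in\N$ there is $\delta>0$ with the following property. For each $x_0>0$ there are $a_0,\dots,a_{K-1}\in C^\ell([0,x_0]\times\M)$ and $C<\infty$ such that
\[
\Bigl|\Pr(T_n(Q)\le x)-\sum_{j<K}a_j(x,Q)\,n^{-j}\Bigr|\le Cn^{-K}
\]
for all $n\in\N$, all $x\in[0,x_0]$ and all $Q$ with $\dBL(Q,P)<\delta$.
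\end{theorem}

\begin{theorem}\label{t:cov}
Let Assumption \ref{a:gen} hold and let $D$ be fully nonlinear at every point of a compact set $\mathcal P\subset\M$. For every $q\in\N$ and every compact interval $I\subset(0,1)$ there are $\delta>0$ and $C<\infty$ such that
\[
\sup_{Q:\ \dBL(Q,\mathcal P)<\delta}\ \sup_{\beta\in I}\ |\pi_q(\beta,Q)-\beta|\le Cn^{-q},\qquad n\in\N.
\]
\end{theorem}

\begin{remark}\label{r:sharp}
(a) The radius $\delta$ must depend on $q$. If $Q$ is supported on $N$ points, then $Q_n$ takes at most $(n+1)^N$ values. The events defining $\pi_q(\cdot,Q)$ are nested, so this function takes at most $(n+1)^N+1$ values. On a nondegenerate interval $I$ the coverage error is therefore at least $cn^{-N}$ for every $q$. Every neighborhood contains such a $Q$.

(b) Infinite rank in degree $2$ alone does not suffice for Theorem \ref{t:edge}. Let $\cZ=[0,1]$, let $P$ be uniform, and let $S(Q)\in L^2[0,1]$ be the distribution function of $Q$. If $Q$ is uniform on $\{1/N,\dots,1\}$, then the tight sequence $T_n(Q)$ takes values in $(nN^3)^{-1}\mathbb Z$. It thus has atoms of mass at least $c/n$ in a fixed bounded interval, and the conclusion fails for $K=2$.

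(c) For real-valued $S$ the rank in degree $2$ is at most one, so confidence intervals for a single number are not covered. The theorems concern exact resampling distributions, without Monte Carlo error, and give no numerical values for $\delta$ or $C$.
\end{remark}

\section{On Higher-Order Stability of Bootstrap SVMs}\label{s:svm}

\begin{assumption}\label{a:svm}
Let $\cZ=\cX\times\cY$, where $\cX$ is a compact metric space. Let $k$ be a continuous kernel on $\cX$ with reproducing kernel Hilbert space $H$ and feature map $\Phi(x)=k(\cdot,x)$, and fix $\lambda>0$. The shifted loss $L^\star$ is of one of the following two types.
\begin{itemize}
\item[(C)] \emph{Classification.} $\cY=\{-1,1\}$ and $L^\star(y,t)=\log(1+e^{-yt})-\log2$.
\item[(R)] \emph{Regression.} $\cY=[-\infty,\infty]$ and $L^\star(y,t)=\rho(y-t)-\rho(y)$, extended by continuity to $y=\pm\infty$. The function $\rho$ is convex, Lipschitz continuous, real analytic and not affine, and its derivatives of order at least two vanish at infinity.
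\end{itemize}
\end{assumption}

Examples for (R) are the logistic loss $2\log\cosh(u/2)$ and the pseudo-Huber loss $\sqrt{1+u^2}-1$. The two points at infinity serve only to make $\cZ$ compact. In particular, responses may be unbounded and need not have moments.

\begin{definition}
Put $\mathcal R_Q(f)=\int L^\star(y,f(x))\,dQ+\lambda\|f\|_H^2$. The SVM is the unique minimizer $f_Q$ of $\mathcal R_Q$ over $H$. The norm discrepancy and the risk discrepancy are
\[
D_1(Q',Q)=\|f_{Q'}-f_Q\|_H^2,\qquad D_2(Q',Q)=\mathcal R_{Q'}(f_Q)-\mathcal R_{Q'}(f_{Q'}).
\]
The set $\cX_P$ of \emph{noisy inputs} consists of those $x$ for which $\{y:(x,y)\in\supp P\}$ contains both labels in case (C), or a bounded infinite subset of $\R$ in case (R).
\end{definition}

\begin{theorem}\label{t:svm}
Let Assumption \ref{a:svm} hold and suppose that $\Phi(\cX_P)$ spans an infinite-dimensional space. Then $D_1$ and $D_2$ satisfy Assumption \ref{a:gen} and are fully nonlinear at $P$.

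Moreover, let $0\le\ve<1$ and $\mathcal P=\{(1-\ve)P+\ve\tilde P:\tilde P\in\M\}$. For every $q\in\N$ and every compact interval $I\subset(0,1)$ there are $\delta>0$ and $C<\infty$ such that each of the regions
\begin{itemize}
\item[(i)] $\{f\in H: n\|f-f_{Q_n}\|_H^2\le c_q(\beta,Q_n)\}$, with $c_q$ computed from $D_1$,
\item[(ii)] $\{f\in H: n(\mathcal R_{Q_n}(f)-\mathcal R_{Q_n}(f_{Q_n}))\le c_q(\beta,Q_n)\}$, with $c_q$ computed from $D_2$,
\end{itemize}
contains $f_Q$ with a probability that differs from $\beta$ by at most $Cn^{-q}$. This holds for all $n\in\N$, all $\beta\in I$ and all $Q$ with $\dBL(Q,\mathcal P)<\delta$.
\end{theorem}

The target $f_Q$ is the SVM of the distribution that actually generated the data. Moving every observation by at most $\delta'$ changes that distribution by at most $\delta'$ in $\dBL$, so gross errors and rounding are covered together.

For a strictly positive definite kernel, such as the Gaussian RBF kernel, the hypothesis says only that $\cX_P$ is infinite. In case (R) with $\cX\subset\R^d$ this holds whenever $P$ has a nonzero absolutely continuous part. In case (C), Theorem \ref{t:svm} and Remark \ref{r:sharp}(a) give an exact criterion.

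\begin{corollary}
In case (C) of Assumption \ref{a:svm}, let $k$ be strictly positive definite and let $\supp P=\cX_0\times\{-1,1\}$. The coverage bounds of Theorem \ref{t:svm} hold for all $q$ and $I$ if and only if $\cX_0$ is infinite.
\end{corollary}

\section{Proofs}\label{s:proofs}

\subsection{Proofs of the results in Section \ref{s:gen}}

Assumption \ref{a:gen} is in force. Put $Y_i=\delta_{Z_i}-Q$. For a bounded kernel $V$ we write $V[\nu_1,\dots,\nu_j]=\int V\,d\nu_1\cdots d\nu_j$, and $V[\nu^j]$ if all arguments are equal. Constants $C,c>0$ never depend on $n$ or $Q$. They depend on a function $g$ only through a bound $B$ on its norm. We use four elementary facts.

\begin{itemize}
\item[(F1)] For each $\delta>0$, $\Pr(\dBL(Q_n,Q)>\delta)\le Ce^{-cn}$. This follows from Hoeffding's inequality and the compactness of the bounded Lipschitz unit ball in $C(\cZ)$.
\item[(F2)] Every neighborhood of $P$ supports a $C^\infty$ cutoff $\omega:\M\to[0,1]$ that equals $1$ near $P$. Take a smooth function of finitely many integrals of continuous functions.
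\item[(F3)] $\|G\|_\ell\le C\|G\|_0^{2^{-\ell}}\|G\|_{\ell+1}^{1-2^{-\ell}}$. Indeed, Taylor's formula along segments gives $\|G\|_{i+1}\le C(u^{-1}\|G\|_i+u\|G\|_{i+2})$ for $0<u\le1$. Hence $\|G\|_{i+1}^2\le C\|G\|_i\|G\|_{\ell+1}$ for $i<\ell$.
\item[(F4)] $D^{(1)}(Q)[Y_i]=0$ almost surely, because the influence function of $D(\cdot,Q)$ at $Q$ is nonnegative and has $Q$-mean zero.
\end{itemize}

The first two lemmas are of a familiar kind, compare \cite{CST} and \cite{G81}. We prove them in the uniform form that we need.

\begin{lemma}\label{l:mom}
(a) Let $|V|\le1$ and $\nu_l=\sum_ic_{l,i}Y_i$ with $\sum_ic_{l,i}^2\le1$. Then $\|V[\nu_1,\dots,\nu_j]\|_{L^p}\le C(j,p)$ for all $p<\infty$.

(b) For $G\in C^{3J}(\M)$,
\[
\Bigl\|G(Q_n)-\sum_{j<J}\frac1{j!}G^{(j)}(Q)[(Q_n-Q)^j]\Bigr\|_{L^2}\le C(J)\,\|G\|_{3J}\,n^{-J/2}.
\]
\end{lemma}

\begin{proof}
(a) Expand the $p$th power for even $p$. Index tuples in which some index occurs exactly once contribute zero. Each other tuple contributes at most $2^{jp}$ times the modulus of its coefficient. For a fixed pattern of ties these moduli sum to at most $1$, by the Cauchy--Schwarz inequality.

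(b) By the integral form of the remainder it suffices to bound, for $u\in[0,1]$,
\[
n^{-2J}\sum_{i_1,\dots,i_{2J}}\E\,V\Bigl(Q+\frac un\sum_iY_i\Bigr)[Y_{i_1},\dots,Y_{i_{2J}}],
\qquad V=G^{(J)}\otimes G^{(J)}.
\]
Suppose that exactly $\sigma$ indices occur once in the tuple. Deleting any of the corresponding $Y_i$ from the base point makes the expectation zero. We may therefore replace $V$ by its $\sigma$-fold mixed difference, which is bounded by $C\|G\|_{3J}^2n^{-\sigma}$. There are at most $Cn^{\sigma+(2J-\sigma)/2}$ such tuples, so the total is at most $C\|G\|_{3J}^2n^{-J}$.
\end{proof}

In the next two lemmas, $g:\M\to\R$ and $X_n=T_n(Q)-g(Q_n)$.

\begin{lemma}\label{l:smooth}
For every $J$ there is $\ell_J$ with the following property. If $\|g\|_{\ell_J}\le B$, $Q\in\M$ and $f\in C_b^{\ell_J}(\R)$, then there are numbers $\Lambda_j(f)$, not depending on $n$, such that $|\Lambda_j(f)|\le C\|f\|_{\ell_J}$ and
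\[
\Bigl|\E f(X_n)-\sum_{j<J}\Lambda_j(f)n^{-j}\Bigr|\le C\|f\|_{\ell_J}n^{-J},\qquad n\in\N.
\]
\end{lemma}

\begin{proof}
Let $\|f\|_{\ell_J}\le1$. For fixed $n$, $\E f(X_n)$ is continuous in $Q$, and bounded sequences of coefficients have convergent subsequences. It is therefore enough to treat finitely supported $Q$, with constants that do not depend on the support.

Put $\ve=n^{-1/2}$, $v=\ve\sum_{i\le n}Y_i$ and
\[
p_j(v)=\frac{D^{(j+2)}(Q)[v^{j+2}]}{(j+2)!}-\frac{g^{(j)}(Q)[v^j]}{j!}.
\]
By (F4) and Lemma \ref{l:mom}(b), $X_n=\sum_{j<2J}\ve^jp_j(v)+O(\ve^{2J})$ in $L^1$. Expanding $f$ at $p_0(v)$ and using Lemma \ref{l:mom}(a) gives
\[
\E f(X_n)=\sum_{j<2J}\ve^j\,\E\phi_j(v)+O(\ve^{2J}).
\]
Here $\phi_j$ is a linear combination of terms $f^{(i)}(p_0)p_{j_1}\cdots p_{j_i}$ with $j_1+\dots+j_i=j$. In particular $\phi_j(-v)=(-1)^j\phi_j(v)$.

Let $W_1,W_2,\dots$ be independent centered Gaussian vectors with the covariance of $Y_1$, independent of the data. By the central limit theorem and Fatou's lemma, Lemma \ref{l:mom}(a) remains true if some $Y_i$ are replaced by $W_i$. Consider a derivative of $\phi_j$ of bounded order in directions $\delta_z-Q$. Its expected modulus is then $O(1)$ at any such mixed sum, even after a shift by a fixed measure of total variation at most $2$.

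Define commuting differential operators $\mathsf M_l\phi(w)=\E\,\phi^{(l)}(w)[Y_1^l]$ and a formal power series $\mathsf K=\sum_{l\ge1}\ve^l\mathsf K_l$ by
\begin{equation}\label{e:formal}
1+\sum_{l\ge2}\ve^l\mathsf M_l/l!=\exp\bigl(\ve^2\mathsf M_2/2+\ve^2\mathsf K\bigr).
\end{equation}
Each $\mathsf K_l$ is a universal polynomial in the $\mathsf M_i$, homogeneous of differential order $l+2$. Let $\mathsf C_u$ be the series $\exp(u\mathsf K)$ truncated after $\ve^{2J+1}$, and put
\[
x_i=\E\,(\mathsf C_{i/n}\phi_j)\bigl(\ve(W_1+\dots+W_i+Y_{i+1}+\dots+Y_n)\bigr).
\]
Expand $x_{i-1}$ in $\ve Y_i$ by Taylor's formula, and expand $x_i$ in the variance of $\ve W_i$ by the heat equation. Multiplying \eqref{e:formal} by $\exp(u\mathsf K)$, with $u=(i-1)/n$, shows that all terms up to $\ve^{2J+1}$ agree. Thus $x_i-x_{i-1}=O(\ve^{2J+2})$, and summation gives
\[
\E\phi_j(v)=\E(\mathsf C_1\phi_j)(W_1)+O(\ve^{2J}).
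\]
The coefficient of $\ve^l$ in $\mathsf C_1$ contains only derivatives whose order has the parity of $l$. Since $W_1$ is symmetric, its contribution vanishes when $l+j$ is odd. Only integer powers of $n^{-1}$ remain.
\end{proof}

The next lemma takes the place of Cram\'er's condition.

\begin{lemma}\label{l:fourier}
Let $D$ have infinite rank in degree $m\ge2$ at $P$, and let $0<\eta\le1/4$ and $A>0$. There are $\ell'\in\N$ and a neighborhood $U$ of $P$, neither depending on $B$, such that
\[
|\E e^{itX_n}|\le Cn^{-A}
\qquad\text{if }\ \|g\|_{\ell'}\le B,\quad Q\in U,\quad n^{m/2-1+\eta}\le|t|\le n^{m-1-\eta}.
\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Put $G=D(\cdot,Q)-g/n$, so that $X_n=nG(Q_n)$, and let
\[
\tau=tn^{1-m},\qquad \kappa=\frac{\eta}{4m},\qquad N=\bigl\lceil(n^\kappa/|\tau|)^{2/m}\bigr\rceil,\qquad A_1=2^mA.
\]
Then $|\tau|N^{m/2}\asymp n^\kappa$ and $n^{2\eta/m}\le N\le2n^{1-\eta/m}$.

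\emph{Step 1: reduction to a multilinear phase.} Choose $m$ disjoint blocks of $N$ indices and condition on the observations outside them. Let $Q^\circ$ be $Q$ plus $n^{-1}$ times the sum of the $Y_i$ outside the blocks. By (F1), if $U$ is small, we may assume that $Q^\circ$ lies in any prescribed neighborhood of $P$. All expectations below are conditional.

Let $\nu_l^0,\nu_l^1$ be independent copies of the sum of the $Y_i$ in block $l$, and put $\mu_l=\nu_l^1-\nu_l^0$. One application of the Cauchy--Schwarz inequality per block gives
\[
|\E e^{itX_n}|^{2^m}\le\E\exp\Bigl(itn\sum_{\sigma\in\{0,1\}^m}(-1)^{m-|\sigma|}\,G\Bigl(Q^\circ+\frac1n\sum_l\nu_l^{\sigma_l}\Bigr)\Bigr).
\]
Expand $G$ at $Q^\circ$ up to degree $\ell'-1$. The error in the phase is at most $Cn^m(N/n)^{\ell'}$, and we choose $\ell'>m$ so that this is $O(n^{-A_1})$. The terms of degree less than $m$ cancel. Degree $m$ gives $\tau V[\mu_1,\dots,\mu_m]$, where $V=G^{(m)}(Q^\circ)$. By Lemma \ref{l:mom}(a), the sum $R$ of the higher terms satisfies
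\[
\|R\|_{L^p}\le C|\tau|N^{m/2}\,\sqrt N/n\le Cn^{-1/4}\qquad\text{for each } p.
\]
For an integer $p\ge4A_1$ we may thus replace $e^{iR}$ by $\sum_{j<p}(iR)^j/j!$, at a cost of $O(n^{-A_1})$.

Expand this polynomial into the individual $Y_i$ and their copies. Each term depends on a bounded number of observations, and the supremum norms of the terms add up to at most $Cn^{mp}$. In each term, condition also on those observations and their copies. It remains to show, with $A_2=A_1+mp$, that
\begin{equation}\label{e:multi}
\bigl|\E\exp\bigl(i\tau V[\zeta_1+\mu_1,\dots,\zeta_m+\mu_m]\bigr)\bigr|\le Cn^{-A_2}.
\end{equation}
Here the $\zeta_l$ are fixed measures of mass zero and bounded total variation, and $\mu_l$ now denotes a sum of $N_l\in[N/2,N]$ independent copies of $\delta_{Z_1}-\delta_{Z_2}$.

\emph{Step 2: directions that persist near $P$.} Fix an integer $s\ge mA_2/\kappa$. Apply Definition \ref{d:rank} with $r=s^{m-1}$, and label the measures $h_{l,b}$ by $b\in\{1,\dots,s\}^{m-1}$. Put $e_{l,j}=\sum_{b:\,b_l=j}h_{l,b}$ for $l<m$ and $j\le s$, and put $e_{m,b}=h_{m,b}$. The $r\times r$ matrix with entries $D^{(m)}(P)[e_{1,a_1},\dots,e_{m-1,a_{m-1}},e_{m,b}]$ is then as close to the identity as we wish.

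In these measures, replace each $\delta_z$ by $Q$ conditioned on a small open ball around $z$, and keep the notation. Since $z\in\supp P$, the $Q$-masses of the balls are bounded below for $Q$ near $P$. The new measures have mass zero and uniformly bounded $Q$-densities. Hence there is $c_0>0$ such that
\begin{equation}\label{e:var}
c_0^2\sum_j\Bigl(\int\psi\,de_{l,j}\Bigr)^2\le\Var_Q\psi
\qquad\text{for all $l$ and all bounded }\psi.
\end{equation}
The kernel of the $m$th derivative of $D$ is uniformly continuous, and $\|g/n\|_m\le B/n$. So, if the balls and neighborhoods are small and $n$ is large, the matrix
\[
M_{a,b}=V[e_{1,a_1},\dots,e_{m-1,a_{m-1}},e_{m,b}]
\]
is within $1/2$ of the identity in operator norm. Put $\gamma_l=c_0\sqrt N\sum_j\xi_{l,j}e_{l,j}$, where $\xi_1,\dots,\xi_m$ are independent standard Gaussian vectors.

\emph{Step 3: Gaussian domination.} We replace $\zeta_l+\mu_l$ by $\gamma_l$ in \eqref{e:multi}, one argument at a time. Condition on the other $m-1$ arguments. Let $\psi(z)=V[\dots,\delta_z,\dots]$, with $\delta_z$ in position $l$, and let $\Delta=\iint(\psi(z)-\psi(z'))^4\,dQ\,dQ$. Since $\cos u\le1-u^2/2+u^4/24$, the modulus of the conditional expectation is
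\[
\Bigl|\int e^{i\tau\psi}dQ\Bigr|^{2N_l}\le\exp\bigl(-\tfrac12N\tau^2\Var_Q\psi+\tfrac1{24}N\tau^4\Delta\bigr).
\]
By Lemma \ref{l:mom}(a) and Minkowski's inequality, every $L^{p'}$ norm of $N\tau^4\Delta$ is at most $C\tau^4N^{2m-1}\le Cn^{-\eta/m}$. Hence $N\tau^4\Delta\le1$ outside an event of probability $O(n^{-A_2})$. When this inequality holds, \eqref{e:var} bounds the last display by $2\,\E_{\xi_l}\exp(i\tau\int\psi\,d\gamma_l)$, a quantity that is always positive. Each replacement therefore costs a factor $2$ and an additive error $O(n^{-A_2})$.

After $m$ replacements, integration over $\xi_m$ gives
\begin{align*}
\E e^{i\tau V[\gamma_1,\dots,\gamma_m]}
&=\E\exp\bigl(-\tfrac12c_0^{2m}\tau^2N^m\,|M^{\top}(\xi_1\otimes\dots\otimes\xi_{m-1})|^2\bigr)\\
&\le\E\exp\Bigl(-cn^{2\kappa}\prod_{l<m}|\xi_l|^2\Bigr)
\le\exp(-cn^{2\kappa/m})+Cn^{-\kappa s/m}.
\end{align*}
The last term bounds the probability that $|\xi_l|\le n^{-\kappa/m}$ for some $l<m$. The choice of $s$ now gives \eqref{e:multi}.
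\end{proof}

\begin{proposition}\label{p:main}
Let $D$ be fully nonlinear at $P$. For all $K,\ell\in\N$ there are $\ell'\ge\ell$ and a neighborhood $U$ of $P$ with the following property. For every box $\Theta$ and every $g\in C^{\ell'}(\Theta\times\M)$ with $\|g\|_{\ell'}\le B$, there are functions $a_j$ with $\|a_j\|_\ell\le C$ such that
\[
\Bigl|\Pr\bigl(T_n(Q)\le g(\theta,Q_n)\bigr)-\sum_{j<K}a_j(\theta,Q)n^{-j}\Bigr|\le Cn^{-K},
\qquad n\in\N,\ \theta\in\Theta,\ Q\in U.
\]
\end{proposition}

\begin{proof}
Let $J>K$ be an integer, to be chosen in Step 3 in terms of $K$ and $\ell$ only. Put $\eta=1/(4\ell_J)$, $X_n=T_n(Q)-g(\theta,Q_n)$ and $p(n)=\Pr(X_n\le0)$.

\emph{Step 1: smoothing.} Since $m_1=2$ and $m_{i+1}\le2m_i-1$, the intervals $[m_i/2-1+\eta,\,m_i-1-\eta]$ cover $[\eta,\infty)$. Finitely many applications of Lemma \ref{l:fourier} give $\ell'\ge\max(\ell_J,\ell+1)$ and $U$ such that
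\[
|\E e^{itX_n}|\le Cn^{-J-1}\qquad\text{for } Q\in U,\quad n^\eta\le|t|\le2n^{J+1}.
\]
Let $\chi$ satisfy $\chi(-\infty)=0$ and have an even Schwartz derivative whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $u(n,b)=\E\chi(-bX_n)$ and $b'=n^{J+1}$. For $n^\eta\le b\le b'$, the Fourier transform of $\chi(-b\,\cdot)-\chi(-b'\cdot)$ is $O(1/|t|)$ and is supported in $b\le|t|\le2b'$. Hence $u(n,b)-u(n,b')=O(n^{-J})$.

Esseen's inequality \cite{Ess} states that $\sup_x\Pr(|X-x|\le1/b')\le (C/b')\int_{-b'}^{b'}|\E e^{itX}|\,dt$ for every real random variable $X$. It gives $|p(n)-u(n,b')|\le C\,\E(1+b'|X_n|)^{-2}\le Cn^{-J}$. Therefore
\begin{equation}\label{e:smooth}
|p(n)-u(n,b)|\le Cn^{-J},\qquad n^\eta\le b\le n^{J+1}.
\end{equation}

\emph{Step 2: existence of the expansion.} Let $n$ be large and put $\alpha_j(n)=\Lambda_j(\chi(-n^{2\eta}\,\cdot))$. This test function has $C^{\ell_J}$ norm $O(n^{1/2})$. Lemma \ref{l:smooth} and \eqref{e:smooth} thus give
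\[
p(n')=\sum_{j<J}\alpha_j(n)\,n'^{-j}+O(n^{1/2-J}),\qquad n\le n'\le2Jn.
\]
Compare the formulas for $n$ and $2n$ at $n'=2n,4n,6n,\dots,2Jn$. Inverting a fixed Vandermonde matrix yields $|\alpha_j(2n)-\alpha_j(n)|\le Cn^{j+1/2-J}$. Along the powers of two, $\alpha_j(n)$ therefore converges at this rate to a bounded limit $a_j=a_j(\theta,Q)$. It follows that
\begin{equation}\label{e:exp}
p(n)=\sum_{j<J}a_jn^{-j}+O(n^{1/2-J})\qquad\text{for all } n.
\end{equation}

\emph{Step 3: smoothness of the coefficients.} We argue as in Bernstein's inverse theorem of approximation. By \eqref{e:smooth}, \eqref{e:exp} and another Vandermonde inversion, there are constants $w_{j,i}$ such that, for $j<K$,
\[
a_{j,n}:=n^j\sum_{i=1}^Jw_{j,i}\,u(in,n)=a_j+O(n^{K-J})\qquad\text{on }\Theta\times U.
\]
As a function of $(\theta,Q)\in\Theta\times\M$, $u(in,n)$ is the integral of a smooth function against $Q^{\otimes in}$. A derivative acts either on one of the $in$ factors $Q$ or on the integrand, and it costs at most a factor $Cn^2$. Thus $\|a_{j,n}\|_{\ell+1}\le Cn^{K+2\ell+2}$, with an exponent that does not depend on $J$.

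Let $\omega$ be a cutoff supported in $U$. If $J$ is large enough, (F3) gives $\|\omega(a_{j,2n}-a_{j,n})\|_\ell\le C/n$. Summing over the powers of two shows that $\omega a_j\in C^\ell$ and $\|\omega a_j\|_\ell\le C$. Finally, replace $a_j$ by $\omega a_j$, and $U$ by a neighborhood on which $\omega=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:edge}]
Apply Proposition \ref{p:main} with $g(x,Q')=x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cov}]
By compactness it suffices to prove the bound on a neighborhood of a single $P\in\mathcal P$, and for large $n$. All $O$-terms are uniform in the real parameters and in $Q$ near $P$. The neighborhood will be reduced finitely many times.

\emph{Step 1: preparations.} By Proposition \ref{p:main}, $F(x,Q)=\lim_n\Pr(T_n(Q)\le x)$ exists for $Q$ near $P$ and is continuous in $x$. By Slutsky's lemma the leading coefficient in that proposition is $a_0(\theta,Q)=F(g(\theta,Q),Q)$. Applying the proposition to $g+x$, with an additional parameter $x$, shows that a change of $O(n^{-K})$ in the threshold changes the probability by $O(n^{-K})$. The constants depend on $g$ only through $B$, so $g$ may vary with $n$.

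Together with (F1), this proves the following for given $K$ and $\ell$. If $(g_n)$ is bounded in $C^{\ell'}$, then there is a sequence $(E_n)$, bounded in $C^\ell$, such that
\begin{equation}\label{e:key}
\Pr(T_n(Q)\le \hat c)=F(g_n(\theta,Q),Q)+n^{-1}E_n(\theta,Q)+O(n^{-K})
\end{equation}
for every statistic $\hat c$ that equals $g_n(\theta,Q_n)+O(n^{-K})$ whenever $Q_n$ lies in a fixed neighborhood of $P$.

Next we identify $F(\cdot,P)$. Since $D\ge0$, we have $D^{(2)}(P)[h,h]\ge0$ for all $h$ of mass zero with bounded $P$-density. By continuity this extends to all $h$ of mass zero on $\supp P$. The kernel $\frac12D^{(2)}(P)[\delta_z-P,\delta_{z'}-P]$ is thus continuous, positive semidefinite and centered on $\supp P$, and it is nonzero by the rank condition. By Lemma \ref{l:mom}(b) and the central limit theorem in its feature space, $F(\cdot,P)$ is the distribution function of $\sum_j\lambda_j\xi_j^2$. Here the $\xi_j$ are independent standard normal, $\lambda_j\ge0$, $\lambda_1>0$ and $\sum_j\lambda_j<\infty$. The sum over $j\ge2$ is arbitrarily small with positive probability. Hence $F(0,P)=0$ and $\partial_xF(x,P)>0$ for all $x>0$.

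We now prove the following claim by induction on $q$. \emph{For all $K$, $\ell$ and $I$ there are sequences $(\bar c_n)$ and $(e_n)$, bounded in $C^\ell(I\times\M)$, such that, for $\beta\in I$ and $Q$ near $P$,}
\begin{equation}\label{e:ind}
c_q(\beta,Q)=\bar c_n(\beta,Q)+O(n^{-K}),\qquad
\pi_q(\beta,Q)=\beta+n^{-q}e_n(\beta,Q)+O(n^{-K}).
\end{equation}
The theorem follows on taking $K=q$.

\emph{Step 2: the case $q=1$.} Choose $0<x_1<x_2$ with $I\subset(F(x_1,P),F(x_2,P))$. Apply Proposition \ref{p:main} with the order $\ell'$ of \eqref{e:key} in place of $\ell$. For $x\in[x_1,x_2]$ and $Q$ near $P$ it gives
\[
\Pr(T_n(Q)\le x)=F_n(x,Q)+O(n^{-K}),\qquad F_n=F+n^{-1}\tilde E_n,
\]
where $F$ and $\tilde E_n$ extend to $[x_1,x_2]\times\M$ with bounded $C^{\ell'}$ norms. Let $\omega$ be a cutoff with small support. For large $n$, the function $\omega F_n+(1-\omega)F(\cdot,P)$ has an $x$-derivative bounded below by a positive constant, and its range in $x$ contains a fixed neighborhood of $I$. Its inverse $\bar c_n(\beta,Q)$ is therefore bounded in $C^{\ell'}$.

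The monotonicity of distribution functions gives $c_1=\bar c_n+O(n^{-K})$ near $P$. There we also have $F(\bar c_n,Q)=\beta-n^{-1}\tilde E_n(\bar c_n,Q)$. So \eqref{e:key} with $g_n=\bar c_n$ gives \eqref{e:ind}, with $e_n=E_n-\tilde E_n(\bar c_n,\cdot)$.

\emph{Step 3: from $q$ to $q+1$.} Choose compact intervals $I',I''\subset(0,1)$ with $I\subset\operatorname{int}I'$ and $I'\subset\operatorname{int}I''$. Let $\ell'$ be the order required in \eqref{e:key} for $K$ and $\ell+1$, and use the induction hypothesis with $K$, $\ell'$ and $I''$. Put $\ve=n^{-q}$.

For large $n$ the map $\gamma\mapsto\gamma+\ve e_n(\gamma,Q)$ has derivative at least $1/2$. Its inverse $\gamma_n$ on $I$ has the form $\gamma_n=\beta+\ve b_n(\beta,Q)$, where $b_n=-e_n(\gamma_n,\cdot)$ is bounded in $C^{\ell'}$. Since $\pi_q$ is nondecreasing, the calibrated level in the definition of $c_{q+1}$ is $\gamma_n+O(n^{-K})$. Hence
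\[
c_{q+1}(\beta,Q)=\bar c_n\bigl(\beta+\ve b_n(\beta,Q),Q\bigr)+O(n^{-K}),
\]
which is the first part of the claim.

For the second part apply \eqref{e:key}, with $\ell+1$, to
\[
g_n(\gamma,\sigma,\beta,Q')=\bar c_n\bigl(\gamma+\sigma b_n(\beta,Q'),Q'\bigr),
\qquad(\gamma,\sigma,\beta)\in I'\times[0,\sigma_0]\times I,
\]
where $\sigma_0>0$ is small and fixed. Write $b=b_n(\beta,Q)$. At $(\gamma,\sigma)=(\beta,\ve)$, formula \eqref{e:key} evaluates $\pi_{q+1}(\beta,Q)$. At $(\gamma,\sigma)=(\beta+\ve b,0)$ it evaluates $\pi_q(\beta+\ve b,Q)$, which is $\beta+O(n^{-K})$. The two leading terms coincide. Subtracting, we obtain
\[
\pi_{q+1}(\beta,Q)-\beta=\frac\ve n\int_0^1(\partial_\sigma E_n-b\,\partial_\gamma E_n)\bigl(\beta+(1-u)\ve b,\,u\ve,\,\beta,\,Q\bigr)\,du+O(n^{-K}).
\]
The integral is bounded in $C^\ell(I\times\M)$, and $\ve/n=n^{-q-1}$. This completes the induction.
\end{proof}

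\subsection{Proofs of the results in Section \ref{s:svm}}

\begin{proof}[Proof of Theorem \ref{t:svm}]
Write $L^{(j)}=\partial_t^jL^\star$. These functions are continuous on $\cY\times\R$.

\emph{Step 1: smoothness.} The SVM solves
\begin{equation}\label{e:foc}
2\lambda f_Q+\int L^{(1)}(y,f_Q(x))\Phi(x)\,dQ=0.
\end{equation}
Strong convexity gives $2\lambda\|f_{Q'}-f_Q\|_H\le\|\int L^{(1)}(y,f_Q(x))\Phi(x)\,d(Q'-Q)\|_H$. So $Q\mapsto f_Q$ is continuous, compare \cite{HC}. The derivative of the left side of \eqref{e:foc} with respect to $f$ is the self-adjoint operator
\[
K_Q=2\lambda+\int L^{(2)}(y,f_Q(x))\,\Phi(x)\otimes\Phi(x)\,dQ\ \ge\ 2\lambda.
\]
By the implicit function theorem, $Q\mapsto f_Q$ has a $C^\infty$ extension to a total variation neighborhood of each $Q$ in the space of signed measures. As in \cite{Hab}, its derivative is
\begin{equation}\label{e:if}
h\longmapsto-K_Q^{-1}\int L^{(1)}(y,f_Q(x))\Phi(x)\,dh.
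\end{equation}
By induction, every iterated derivative of $D_1$ or $D_2$ is built from $f_Q$, $K_Q^{-1}$, $\Phi(x)$, $L^{(j)}(y,f_Q(x))$ and their counterparts for $Q'$. The only operations used are finite sums, continuous multilinear maps, and integration against $Q$ or $Q'$. All of these preserve joint continuity, so Assumption \ref{a:gen} holds.

\emph{Step 2: a formula and a criterion.} Fix $m\ge2$ and measures $h_1,\dots,h_m$ of mass zero. For small $w\in\R^{m-1}$ let $f_w$ and $K_w$ correspond to the signed measure $P+\sum_{l<m}w_lh_l$, and put $u_w=K_w^{-1}(f_w-f_P)$. By \eqref{e:foc} and \eqref{e:if}, the derivatives of $D_1(\cdot,P)$ and $D_2(\cdot,P)$ at this measure in the direction $h_m$ are
\[
-2\int L^{(1)}(y,f_w(x))\,u_w(x)\,dh_m
\quad\text{and}\quad
\int\bigl(L^\star(y,f_P(x))-L^\star(y,f_w(x))\bigr)\,dh_m .
\]
For nonempty $B\subset\{1,\dots,m-1\}$ let $f_B$ and $u_B$ be the mixed derivatives at $w=0$ in the variables $w_l$, $l\in B$. Write $K=K_P$ and $L_j(x,y)=L^{(j)}(y,f_P(x))$. Since $u_0=0$, the chain rule gives $D_i^{(m)}(P)[h_1,\dots,h_m]=\int\Psi_i\,dh_m$, where
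\begin{equation}\label{e:W}
\Psi_1=-2\sum_\Pi L_{|\Pi|}\sum_{B\in\Pi}u_B\prod_{B'\in\Pi\setminus\{B\}}f_{B'},
\qquad
\Psi_2=-\sum_\Pi L_{|\Pi|}\prod_{B\in\Pi}f_B .
\end{equation}
Here $\Pi$ runs through the partitions of $\{1,\dots,m-1\}$. Note that $u_{\{l\}}=K^{-1}f_{\{l\}}$.

Call an array $A(b_1,\dots,b_{m-1},c)$, with indices in $\{1,\dots,r\}$, \emph{triangular} if it vanishes for $c<\max_lb_l$ and $A(c,\dots,c)\ne0$ for all $c$. For infinite rank in degree $m$ it suffices that, for every $r$, some triangular array is a limit of arrays $D^{(m)}(P)[h_{1,b_1},\dots,h_{m,c}]$ with measures as in Definition \ref{d:rank}. To see this, multiply $h_{l,b}$ by $t^{-b}$ for $l<m$, and multiply $h_{m,c}$ by $t^{(m-1)c}/A(c,\dots,c)$. The diagonal entries of the limit become $1$. Every other nonzero entry acquires a positive power of $t$, and we let $t\to0$.

In the next two steps, $E$ denotes the infinite-dimensional linear span of $\Phi(\cX_P)$.

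\emph{Step 3: regression.} The functions $1,\rho',\dots,\rho^{(m)}$ are linearly independent. Otherwise $\rho''$ would satisfy a nontrivial homogeneous linear differential equation with constant coefficients. As $\rho$ is convex and Lipschitz continuous, $\rho''$ is integrable. Its continuous Fourier transform would vanish outside a finite set, and $\rho$ would be affine.

By analyticity, these functions remain independent on every bounded infinite set. For $x\in\cX_P$ and $1\le j\le m$ there is therefore a finitely supported measure $\sigma_{x,j}$ of mass zero on $(\{x\}\times\R)\cap\supp P$ with $\int L_i\,d\sigma_{x,j}=\mathbf 1\{i=j\}$ for $1\le i\le m$.

By \eqref{e:if}, linear combinations $h_l$ of the $\sigma_{x,1}$ produce $f_{\{l\}}=K^{-1}v_l$ for any prescribed $v_l\in E$. Taking $h_m=\sigma_{x,m-1}$ retains only the partition into singletons in \eqref{e:W}. The two forms then equal
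\begin{equation}\label{e:top}
-2\sum_{l<m}(K^{-2}v_l)(x)\prod_{l'\ne l}(K^{-1}v_{l'})(x)
\qquad\text{and}\qquad
-\prod_{l<m}(K^{-1}v_l)(x).
\end{equation}

We choose $a_b\in E$ and $x_b\in\cX_P$ recursively. Let $E_b$ consist of those $a\in E$ for which $K^{-1}a$ and $K^{-2}a$ vanish at $x_1,\dots,x_{b-1}$. This subspace has finite codimension in $E$. For $j=1,2$ let
\[
N_j=\{v\in E:\langle K^{-j}a,v\rangle=0\text{ for all }a\in E_b\}.
\]
Since $K^{-j}$ is positive definite, $N_j\cap E_b=\{0\}$, so $N_j$ is finite-dimensional. Pick $x_b\in\cX_P$ with $\Phi(x_b)\notin N_1+N_2$. The two linear functionals $a\mapsto(K^{-j}a)(x_b)$ are nonzero on $E_b$, so both are nonzero at some $a_b\in E_b$. With $v_l=a_{b_l}$ and $x=x_c$, both arrays in \eqref{e:top} are triangular. Hence $D_1$ and $D_2$ have infinite rank in every degree $m\ge2$.

\emph{Step 4: classification.} Here $L^\star(1,t)-L^\star(-1,t)=-t$. For $l<m$ take
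\[
h_l=\sum_i\alpha_{l,i}\bigl(\delta_{(x_{l,i},1)}-\delta_{(x_{l,i},-1)}\bigr),\qquad x_{l,i}\in\cX_P,
\]
and put $v_l=\sum_i\alpha_{l,i}\Phi(x_{l,i})$, an arbitrary element of $E$. The equations for $f_w$ and $u_w$ become
\begin{align*}
2\lambda f_w+\int L^{(1)}(y,f_w(x))\,\Phi(x)\,dP&=\sum_{l<m}w_lv_l,\\
2\lambda u_w+\int L^{(2)}(y,f_w(x))\,u_w(x)\Phi(x)\,dP&=f_w-f_P.
\end{align*}
In particular $f_{\{l\}}=K^{-1}v_l$.

Let $\cX_0$ be the projection of $\supp P$ to $\cX$. Suppose that the $f_{\{l\}}$ vary along a sequence, are bounded by $1$ on $\cX_0$, and tend to zero in $L^2(P)$. Then
\[
u_{\{l\}}-\frac{f_{\{l\}}}{2\lambda}=-\frac1{2\lambda}K^{-1}\int L_2f_{\{l\}}\Phi\,dP\longrightarrow0\quad\text{in }H.
\]
For $|B|\ge2$, differentiating the two equations expresses $Kf_B$ and $Ku_B-f_B$ as finite sums of $P$-integrals. Each integrand is $\pm L_j\Phi$ times a nonempty product of functions $f_{B'}$ or $u_{B'}$ with $B'\subsetneq B$. Induction on $|B|$ shows that $f_B\to0$ and $u_B\to0$ in $H$ for $|B|\ge2$. Therefore, uniformly on $\supp P$,
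\begin{equation}\label{e:class}
\Psi_1=-\frac{m-1}\lambda\,L_{m-1}\prod_{l<m}f_{\{l\}}+o(1),\qquad
\Psi_2=-L_{m-1}\prod_{l<m}f_{\{l\}}+o(1).
\end{equation}

The restrictions to $\cX_0$ of the functions $K^{-1}v$, $v\in E$, form an infinite-dimensional space. Indeed, a vanishing restriction implies $\langle K^{-1}v,v\rangle=0$. By an argument of Grothendieck \cite{Gro}, every $d$-dimensional space of continuous functions on $\cX_0$ contains a function with supremum norm $1$ and $L^2(P)$ norm at most $d^{-1/2}$. To obtain it, take an orthonormal basis $\varphi_i$ and a point $x$ with $\sum_i\varphi_i(x)^2\ge d$, and normalize $\sum_i\varphi_i(x)\varphi_i$.

Fix $z_0=(x_0,y_0)\in\supp P$. We can thus choose recursively $e_b\in K^{-1}E$ and $z_b=(x_b,y_b)\in\supp P$ with
\[
e_b(x_0)=\dots=e_b(x_{b-1})=0,\qquad e_b(x_b)=\sup_{\cX_0}|e_b|=1,\qquad\|e_b\|_{L^2(P)}\le1/b.
\]
After passing to a subsequence, $z_b\to z_\infty$. Suppose that $L_{m-1}(z_\infty)\ne0$. Take $f_{\{l\}}=e_{i+b_l}$ and $h_m=\delta_{z_{i+c}}-\delta_{z_0}$, with $b_l,c\in\{1,\dots,r\}$. By \eqref{e:class} the resulting arrays are bounded as $i\to\infty$, and every limit point is triangular. So both discrepancies have infinite rank in each degree $m$ with $L_{m-1}(z_\infty)\ne0$.

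These degrees include $2$ and $3$, because $L^{(1)}$ and $L^{(2)}$ never vanish. For $j\ge2$ we have $L^{(j)}(y,t)=p_j(1/(1+e^{-t}))$, where $p_2(s)=s(1-s)$ and $p_{j+1}(s)=s(1-s)p_j'(s)$. By Rolle's theorem and induction, the polynomial $p_j$ of degree $j$ has $j$ simple roots in $[0,1]$. Hence $L^{(j)}$ and $L^{(j+1)}$ have no common zero. After an admissible degree $m\ge3$, one of $m+1$ and $m+2$ is therefore admissible, and $m+2<2m$. Thus $D_1$ and $D_2$ are fully nonlinear at $P$.

\emph{Step 5: gross errors.} The set $\mathcal P$ is a continuous image of $\M$ and hence compact. Every $P'\in\mathcal P$ satisfies $\supp P'\supset\supp P$, so $\cX_{P'}\supset\cX_P$. Steps 3 and 4 therefore apply at every point of $\mathcal P$. The regions (i) and (ii) contain $f_Q$ exactly when $T_n(Q)\le c_q(\beta,Q_n)$ for $D=D_1$ and $D=D_2$, respectively. Theorem \ref{t:cov} completes the proof.
\end{proof}

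\end{document}
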